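# REPRESENTATION SUPERPOSITION IN END-TO-END FEATURE-PREDICTIVE WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A world model that learns its own prediction target is usually said to select factors: it keeps the predictable ones and discards the others. This suggests that an optimal $d$-dimensional latent need not draw on more than $d$ independent factors. We determine how many it can be forced to draw on. We study whitened encoders with linear predictors and count the main effects and interactions that carry latent energy. The worst-case number is exactly $d$ for reversible dynamics, $1+\binom d2$ for general uncontrolled dynamics, and $\binom{d+1}2$ with actions. The quadratic bounds are attained by main effects alone, in Gaussian autoregressive worlds with unrestricted encoders. In these worlds every optimum superposes all factors almost equally, and no readout explains more than an $O(d^{-2})$ fraction of the variance of any single-factor target. Arbitrarily weak irreversibility suffices. The effect also survives approximation: for every $C$, there is a fixed per-coordinate risk tolerance under which arbitrarily wide latents must use more than $Cd$ factors.

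## 1 INTRODUCTION

End-to-end world models train one encoder to supply both the input and the target of a latent predictor. Anonymous (2026) studies the resulting *predictability bias* by dividing the latent energy among independent factors and their interaction. Under whitening and linear prediction, that work identifies the training reward as predictable content minus a closure cost. It then bounds the energy that a near-optimal encoder spends outside a factor with a predictive advantage.

That bound concerns worlds with one dominant factor. We ask what happens when there is none: **how many factor energies can an optimal $d$-dimensional encoder be forced to make nonzero?** For reversible dynamics the answer is $d$, because leading eigenfunctions can be chosen inside individual components. One might expect independence to give the same answer in general, since no factor helps to predict another.

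This expectation fails by a factor of order $d$. Under irreversible dynamics, a mixture of independent factors can predict itself better than any selection of their coordinates. We call this effect *representation superposition*. It is a property of the encoded subspace, so no rotation of the latent removes it. In its extreme form, the optimal encoder retains almost nothing about any individual factor.

Our contributions are:

- We determine the exact worst-case number of active components for every $d$, with and without actions (Theorem 1).
- We construct Gaussian worlds that attain these numbers with nearly equal energies, and show that even nonlinear readouts then fail on every factor (Theorem 2 and Corollary 3).
- We show that $\lceil d/\alpha\rceil$ components always suffice for per-coordinate excess risk $\alpha$, while no fixed multiple of $d$ suffices for all $\alpha$ (Section 4.3).

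## 2 Related Work

**Factor selection in latent prediction.** Slow feature analysis of independent sources leads to products of single-source eigenfunctions (Sprekeler et al., 2014). Recent theorems for joint-embedding objectives recover Gaussian factors up to rotation (Klindt et al., 2026), remove that rotation (Wang & Gao, 2026), or show that every optimum omits a task factor (Chen, 2026). These theorems assume reversible transitions. Levy et al. (2026) describe selection of feature sets through predictive information, a different criterion from the linear prediction risk used here. The closest work is Anonymous (2026), whose setting we adopt.

**Self-prediction and nonsymmetric dynamics.** Our reward is the trace objective of Tang et al. (2023) and, with actions, of Khetarpal et al. (2024). They identify its maximizers for symmetric transitions and for commuting symmetric transitions, respectively. Tegmark (2019) shows that sharing one representation between present and future can lose predictive information. Liu (2026) shows that a scalar optimal encoder mixes a system with an environment to which it is coupled. Our factors are uncoupled, and we count how many are mixed.

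**Superposition and support bounds.** In the toy models of Elhage et al. (2022), superposition arises from sparse features and nonlinear decoding. Our construction uses neither. The upper bound $\binom{d+1}2$ is a Carathéodory-type count, analogous to the bound on optimal real quantum measurements (Davies, 1978; Sasaki et al., 1999). Related counts hold for matrix convex hulls (Hartz & Lupini, 2019). The main work here is the smaller bound for a single operator and the two matching constructions.

## 3 When Independence Does Not Imply Selection

### 3.1 Factor energies and the self-prediction reward

A *world* is a stationary Markov process $x_t=(x_t^1,x_t^2,\dots)$ with finitely many independently evolving factors and product marginal $\mu$. Its Koopman operator is $(Kh)(x)=\mathbb E[h(x_{t+1})\mid x_t=x]$.

The centered function space has the analysis-of-variance decomposition $L^2_0(\mu)=\bigoplus_i\mathcal H_i$. It has one *component* for each nonempty set of factors, namely the tensor product of their centered function spaces. Single factors give main effects, and larger sets give interactions. Independence makes $K=\bigoplus_iK_i$ block diagonal.

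An encoder is any measurable $f$ with values in $\mathbb R^d$, mean zero and identity covariance. It defines an isometry $V:\mathbb R^d\to L_0^2(\mu)$ by $Vu=u^\top f$. We write $\top$ for adjoints and $\|\cdot\|$ for the Frobenius norm. If $V_i$ is the part of $V$ in $\mathcal H_i$, then

$$G_i=V_i^\top V_i\succeq0,\qquad \sum_iG_i=I_d .$$

The energy of component $i$ is $\operatorname{tr}G_i$. We call the component *active* if this energy is positive. Least squares gives

$$L(f)=\min_C\mathbb E\|Cf(x_t)-f(x_{t+1})\|^2=d-\mathcal R(f),\qquad \mathcal R(f)=\|V^\top KV\|^2. \tag{1}$$

The reward $\mathcal R$ is the content-minus-closure quantity of Anonymous (2026). Let $L^*=\inf_fL(f)$.

In an *action-conditioned world*, one of finitely many actions $a$ is drawn with probability $p_a$, independently of the state. Each action has a product transition kernel preserving $\mu$, with Koopman operator $\mathcal K_a$, and its own linear predictor. Equation (1) then holds for the tuple $K=(\sqrt{p_a}\,\mathcal K_a)_a$. Throughout, any expression that is bilinear in tuples is summed over $a$.

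### 3.2 A mixture can outperform every selection

Take two independent copies of a damped Gaussian oscillator with standardized coordinates $(q,p)$. Let $K$ act on their span by

$$\frac1{10}\begin{pmatrix}5&-3\\3&3\end{pmatrix},$$

and consider linear encoders with $d=2$. Keeping one whole oscillator earns reward $0.52$. Keeping one direction from each earns at most $0.50$. The mixture

$$f=\tfrac12\big(\sqrt3\,q_1+p_2,\;p_1-\sqrt3\,q_2\big)$$

earns $2(0.2025+0.0675)=0.54$. Both of its coordinates lean toward the more persistent variable $q$, while most of the cross-prediction between $q$ and $p$ is preserved.

### 3.3 The exact number of active components

For a class of worlds, let $M(d)$ be the least integer with the following property. In every world of the class, every $d$-dimensional encoder is matched or beaten in risk by one with at most $M(d)$ active components. In particular, if an optimum exists, some optimum uses at most $M(d)$ components.

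**Theorem 1 (Sharp superposition bound).** *For every $d\ge1$,*

$$\boxed{M(d)=\begin{cases}d&\text{for reversible uncontrolled worlds},\\[2pt] 1+\binom d2&\text{for all uncontrolled worlds},\\[2pt] \binom{d+1}2&\text{for action-conditioned worlds}.\end{cases}}$$

*The last value is already attained with two actions.*

The first line is the classical spectral case. For the other two, we show that generically the active matrices $G_i$ of an optimum are linearly independent, which gives $\binom{d+1}2$. Without actions, the congruence structure of the single matrix $V^\top KV$ excludes a further $d-1$ dimensions. Appendices A.1 and A.2 prove the upper bounds for any finite orthogonal decomposition into invariant subspaces. The lower bounds come from the next section.

## 4 A Gaussian World in Which No Factor Is Selected

### 4.1 Near-optimal encoders spread their energy evenly

A *Gaussian type* of dimension $b$ is an autoregression

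$$x_{t+1}=Mx_t+(I-MM^\top)^{1/2}\xi_t,\qquad \|M\|_{\rm op}<1, \tag{2}$$

with independent standard Gaussian noise and marginal $\mathcal N(0,I_b)$. With actions, $M$ depends on the action. For factor $j$, put

$$\Sigma_j=\operatorname{Cov}(x^j,f)\operatorname{Cov}(f,x^j).$$

This is the covariance of the best affine estimate of that factor from the latent.

**Theorem 2 (Even superposition).** *Fix $b\ge2$, $\rho\in(0,1)$ and $\theta>0$. Let $m=1+\binom b2$ in the uncontrolled case, and $m=\binom{b+1}2$ in the case of two equiprobable actions. There are $m$ Gaussian types of dimension $b$ and a constant $c>0$ with the following property. For any $N\ge1$, take $N$ factors of each type and set $d=bN$. Every encoder with $L(f)\le L^*+cd$ satisfies*

$$\boxed{\frac1N\sum_{j=1}^{mN}\Big\|\Sigma_j-\frac1mI_b\Big\|^2\le\theta^2.} \tag{3}$$

*For $N=1$, the infimum is attained and every minimizer is linear. In the uncontrolled case, all transition matrices can be chosen arbitrarily close to $\rho\operatorname{diag}(1,\dots,1,-1)$.*

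Appendices A.3 and A.4 give the proof. An inactive main effect has $\Sigma_j=0$. Taking $N=1$ and $\theta<1/m$ therefore forces all $m$ main effects to be active. This proves the last two lower bounds of Theorem 1, the case $d=1$ being trivial.

The limiting transition matrix is symmetric. Thus an arbitrarily small departure from reversibility can raise the required number of factors from at most $d$ to $1+\binom d2$.

The same worlds delimit the quadratic reward class in Proposition 3 of Anonymous (2026). Suppose that the reward has the form $\operatorname{tr}(VV^\top C)$ on a finite direct sum of components. Changing the sign of a component preserves the reward, so averaging makes $C$ block diagonal, and $d$ components suffice. Our worlds with $N=1$ and $d\ge3$ lie outside that class.

### 4.2 No single-factor target is readable

**Corollary 3 (Simultaneous loss of every factor).** *Take $N=1$ in Theorem 2, and let $f$ be any minimizer. For every factor $j$ and every square-integrable target $Y=y(x^j)$,*

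$$\inf_h\mathbb E\big(Y-h(f(x))\big)^2\ge\Big(1-\frac1m-\theta\Big)\operatorname{Var}Y,$$

*where $h$ ranges over all measurable readouts.*

Each factor has dimension $d$, so the latent is wide enough to retain any one of them perfectly. The optimum instead explains at most about $2/d^2$ of each. For $d=192$, the uncontrolled construction has $18{,}337$ factors.

The fraction $1/m$ is sharp for targets lying in a single component. If an optimum has at most $m$ active components, then some $\|G_i\|_{\rm op}\ge1/m$. A linear readout then explains that fraction of some function in $\mathcal H_i$.

### 4.3 Approximation reduces the count to linear order

**Proposition 4 (Cost of a component budget).** *In any world, with or without actions, let $f$ be a $d$-dimensional encoder and let $k\ge d$. Some $d$-dimensional encoder with at most $k$ active components has reward at least*

$$\frac{k}{k+d-1}\,\mathcal R(f).$$

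Appendix A.5 gives the proof. Since $\mathcal R\le d$, a per-coordinate excess risk $\alpha\in(0,1)$ can always be reached with $\lceil d/\alpha\rceil$ components.

The multiplier of $d$ must diverge as $\alpha\to0$. For each $b$, Theorem 2 with $\theta<1/m$ gives a tolerance $c$, independent of $N$, under which more than $(m-1)N\ge\frac{b-1}2d$ main effects are active.

## 5 Limitations

Our results concern population optima with exact whitening and linear predictors. They do not describe training trajectories or nonlinear predictors. The upper bounds count components, and one interaction component may involve several factors. The extremal worlds consist of nearly identical factors, and the constant $c$ is small and depends on $b$, $\rho$ and $\theta$. We do not claim that quadratic superposition is typical, and we do not determine the exact growth rate of the multiplier in Section 4.3.

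## 6 Conclusion

Independence of the factors does not make self-prediction choose among them. A $d$-dimensional optimum can be forced to combine $1+\binom d2$ components, or $\binom{d+1}2$ with actions, and these numbers are exact. A task variable can therefore become unreadable even when no nuisance factor is retained in its place.

## REPRODUCIBILITY STATEMENT

All results are analytical. Beyond elementary linear algebra, Appendix A uses Alexandrov's theorem and the Gaussian chaos decomposition. Both are stated where they are needed.

## A Assumptions and Proofs

We use the same symbol for a quadratic form and its symmetric bilinear form. For a matrix or tuple $A$ and a symmetric matrix $E$, define

$$\Lambda(A)=\tfrac12(A^\top A+AA^\top),\qquad \beta(E)=\langle A,EAE\rangle=\langle EA,AE\rangle .$$

We abbreviate $\Lambda(A)$ to $\Lambda$. If $S$ is symmetric and commutes with $A$, then $\beta(E,S)=\operatorname{tr}(ES\Lambda)$.

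### A.1 Optimality conditions and the general upper bound

**Finite-dimensional reduction.** Given an encoder, replace $\mathcal H_i$ by the range of $V_i$ and $K_i$ by its compression. This preserves the reward of every subspace of the resulting finite-dimensional space. Set

$$Q(K)=\max\{\|PKP\|^2: P\text{ an orthogonal projection of rank at most }d\}.$$

Enlarging a subspace cannot lower its reward. A subspace of dimension at most $d$ that uses $k$ components can be enlarged to dimension $d$ using at most $\max(k,d)$ components. It therefore suffices to bound the support of one maximizer of $Q$.

Choose a maximizing isometry $V$ of least width $r\le d$. We may assume $r\ge1$. Put $A=V^\top KV$. Then $\Lambda\succ0$, because a common null direction of $A$ and $A^\top$ could be deleted.

**The reversible case.** If $K$ is symmetric, the reward is at most $\operatorname{tr}(V^\top K^2V)$, hence at most the sum of the $d$ largest squared eigenvalues. Eigenvectors chosen inside components attain this sum. Conversely, take $d$ independent scalar autoregressions with coefficient $\rho\in(0,1)$. By the chaos decomposition stated in A.4, the linear functions form the only optimal subspace. This proves the first line of Theorem 1.

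**A variational inequality.** For any $X$ with $r$ columns and any $C$, let $P$ project onto the range of $X$. Completing the square gives

$$\varphi(X,C):=2\langle K,XCX^\top\rangle-\|XCX^\top\|^2\le\|PKP\|^2\le Q(K). \tag{4}$$

This is the least-squares criterion of the DEDICOM model (Harshman, 1978). Define

$$\ell(X)=\operatorname{tr}(X^\top X\Lambda)-\langle A,X^\top KX\rangle .$$

Since $\|XAX^\top\|^2=\beta(X^\top X)$, we have

$$Q(K)-\varphi(X,A)=2\ell(X)+\beta(X^\top X-I)\ge0. \tag{5}$$

Equality holds at $X=V$. Differentiating there gives $\ell(V,\cdot)=0$, or equivalently

$$K_iV_iA^\top+K_i^\top V_iA=2V_i\Lambda\quad\text{for every }i. \tag{6}$$

Two consequences will be used. First, pairing (6) with $V_i$ shows that every active component has

$$w_i:=\langle K_i,V_iAV_i^\top\rangle=\operatorname{tr}(G_i\Lambda)>0. \tag{7}$$

Second, suppose $W_i=V_iM_i$, where each $M_i$ commutes with $A$ and $A^\top$. Multiplying (6) on the right by $M_i$ shows that $\ell(W,\cdot)=0$.

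**Lemma 1 (Generic second-order growth).** *For almost every block-diagonal $K$, there is $c_0>0$ such that every $W$ satisfies*

$$2\ell(W)+\beta(E_W)\ge c_0\sum_i\|W_iAV_i^\top+V_iAW_i^\top\|^2,\qquad E_W=V^\top W+W^\top V. \tag{8}$$

*Proof.* The function $Q$ is convex. Alexandrov's theorem states that a finite convex function on a Euclidean space has a second-order expansion almost everywhere (Evans & Gariepy, 1992, Section 6.4). At such a point $K$, there is $C_0>0$ such that, for small block-diagonal $\Delta$,

$$\varphi(X,A)+2\langle XAX^\top,\Delta\rangle\le Q(K+\Delta)\le Q(K)+\langle\nabla Q,\Delta\rangle+C_0\|\Delta\|^2 .$$

The first inequality is (4) for $K+\Delta$. Setting $X=V$ identifies $\nabla Q=2\bigoplus_iV_iAV_i^\top$. For $X$ near $V$, take $\Delta=C_0^{-1}\bigoplus_i(X_iAX_i^\top-V_iAV_i^\top)$. Then

$$Q(K)-\varphi(X,A)\ge C_0^{-1}\sum_i\|X_iAX_i^\top-V_iAV_i^\top\|^2 .$$

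Substitute $X=V+sW$, apply (5), divide by $s^2$, and let $s\to0$. □

By compactness, the set of $K$ that admit a maximizer on at most a given number of components is closed. We may therefore assume (8).

Number the active components $1,\dots,m$. Taking $W_i=\tau_iV_i$ in (8) and using (7) gives

$$\beta\Big(\sum_i\tau_iG_i\Big)>0\qquad\text{for all }0\ne\tau\in\mathbb R^m. \tag{9}$$

The $G_i$ are thus linearly independent, so $m\le\binom{r+1}2$. This is the action-conditioned upper bound.

### A.2 The upper bound for a single operator

Now $A$ is a single matrix, and we may assume $r\ge2$. We prove that $m\le1+\binom r2$. Let $H=(A+A^\top)/2$.

**When $H$ is not definite.** Choose $u\ne0$ with $u^\top Au=0$. Direct expansion gives

$$\beta(uy^\top+yu^\top)=2(y^\top Au)(u^\top Ay).$$

Taking $y\perp Au$ yields a subspace of dimension at least $r-1$ on which $\beta$ vanishes. By (9), it meets the span of the $G_i$ trivially. Hence $m\le\binom{r+1}2-(r-1)=1+\binom r2$.

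**Coordinates when $H$ is definite.** Replacing $K$ by $-K$ if necessary, assume $H\succ0$. Write $A=R(I+\Gamma)R$, where $R=H^{1/2}$ and $\Gamma$ is skew. Choose an orthonormal basis $(e_j)$ of $\mathbb C^r$, closed under conjugation, with $\Gamma e_j=\mathrm i\nu_je_j$ and $\nu_1=\max_j|\nu_j|$. Matrix entries below refer to this basis. Then

$$\beta(E)=\sum_{j,k}(1+\nu_j\nu_k)\,|(RER)_{jk}|^2. \tag{10}$$

Let $J=\{j:\nu_1|\nu_j|\ge1\}$. The weight $1+\nu_j\nu_k$ is positive unless both indices lie in $J$.

Consider the matrices $E$ given by $RER=\operatorname{Re}(e_1y^\top+ye_1^\top)$, where the transpose is unconjugated and $y$ lies in the complex span of $\{e_j:j\in J,\ \nu_j>0\}$. They form a real subspace of dimension $|J|$. Their nonzero entries in (10) have weights $1-\nu_1\nu_j\le0$. Consequently,

$$\beta\text{ is positive definite only on subspaces of dimension at most }\tbinom{r+1}2-|J|. \tag{11}$$

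Apart from one exceptional case, we will find such a subspace of dimension $m-1+r-|J|$.

**Additional directions.** Let $\mathcal Z$ consist of the real matrices that are diagonal in $(e_j)$, with diagonal entries $z_j=0$ for $j\in J$. Its real dimension is $r-|J|$. For $Z\in\mathcal Z$, put $Y=RZR^{-1}$. Then

$$\ell(VY)=\tfrac12\big(\|YA\|^2+\|YA^\top\|^2\big)-\langle A,YAY^\top\rangle .$$

For diagonal $D$ and $D'$, we have $\langle RDR,RD'R\rangle=\sum_{j,k}\overline{D_{jj}}D'_{kk}|H_{jk}|^2$. Applying this to the three terms gives

$$\ell(VY)=-\tfrac12\sum_{j,k}(1+\nu_j\nu_k)\,|H_{jk}|^2\,|z_j-z_k|^2\le0. \tag{12}$$

The sign follows because $z_j\ne z_k$ forces one index outside $J$. Equality holds exactly when $Z$ commutes with $H$.

The elements of $\mathcal Z$ that commute with $H$ form a space closed under transposition. Split it into its symmetric part $\mathcal S$ and skew part $\mathcal O$, and choose a complement:

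$$\mathcal Z=\mathcal S\oplus\mathcal O\oplus\mathcal Z_-.$$

Elements of $\mathcal S\oplus\mathcal O$ commute with one another and with $R$, $A$, $A^\top$ and $\Lambda$. Inequality (12) is strict on $\mathcal Z_-\setminus\{0\}$.

**The exceptional case.** Suppose that a nonscalar element $T$ of $\mathcal S\cup\mathcal O$ commutes with every $G_i$. If $T$ or $T^2$ is symmetric and nonscalar, the $G_i$ preserve a common nontrivial orthogonal splitting. Their span then has dimension at most $\binom{r+1}2-(r-1)$. Otherwise $T$ is a multiple of an orthogonal complex structure. The $G_i$ are then Hermitian matrices of size $r/2$, so $m\le r^2/4\le1+\binom r2$. We may thus assume that no such $T$ exists.

**The remaining case.** Choose real $\gamma_i$ such that $G=\sum_i\gamma_iG_i$ has a nonzero $(j,k)$ entry whenever some $G_i$ does. An element of $\mathcal O$ that commutes with $G$ then commutes with every $G_i$, so it is zero. Consider

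$$W_i=V_i\big(\tau_iI+S+\gamma_i\Omega+RZR^{-1}\big),\qquad \tau_1=0,\quad S\in\mathcal S,\quad\Omega\in\mathcal O,\quad Z\in\mathcal Z_- .$$

The parameters range over a space of dimension $m-1+r-|J|$. We claim that $\beta(E_W)\le0$ forces all of them to vanish.

Assume $\beta(E_W)\le0$, and put $M_i=\tau_iI+S$. By the second consequence of (6), $\ell(W)=\ell(VRZR^{-1})$. Equations (8) and (12) therefore give

$$Z=0,\qquad \beta(E_W)=0,\qquad V_iM_iAV_i^\top=0\quad\text{for all }i.$$

Pairing (6) with $V_iM_i$ now yields

$$\operatorname{tr}(G_iM_i\Lambda)=0. \tag{13}$$

Moreover, $W$ is a null vector of the positive semidefinite form on the left of (8). It is therefore orthogonal to $VS$ for that form. Since $\ell(W,\cdot)=0$, this says

$$0=\beta(E_W,S)=\operatorname{tr}(E_WS\Lambda)=2\sum_i\operatorname{tr}(G_iM_iS\Lambda). \tag{14}$$

The terms containing $\Omega$ cancel because $\Omega$ commutes with $S\Lambda$.

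Multiply (13) by $\tau_i$, sum over $i$, and add half of (14). The result is $\sum_i\|V_iM_i\Lambda^{1/2}\|^2=0$, so $G_iS=-\tau_iG_i$ for all $i$. Thus $S$ commutes with every $G_i$ and must be scalar. Since $\tau_1=0$, we obtain $S=0$ and $\tau=0$.

What remains is $E_W=[G,\Omega]$. The matrix $RE_WR=[RGR,\Omega]$ has zero entries on $J\times J$. By (10), $\beta(E_W)=0$ forces $E_W=0$, and hence $\Omega=0$.

This proves the claim. Now (11) gives $m-1+r-|J|\le\binom{r+1}2-|J|$, which is $m\le1+\binom r2$. □

### A.3 A rigid reference factor

We first construct a factor whose identical copies can be combined without loss only through weights shared by all $b$ coordinates. Appendix A.4 then perturbs the copies so that equal weights are preferred. From here through A.4, $A$ denotes this reference matrix or pair, and $m$ is as in Theorem 2.

Let $B$ be the $b\times b$ nilpotent shift, and put $S=B-B^\top$ and $\sigma=\operatorname{diag}(1,\dots,1,-1)$. Write $Y_e$ and $Y_o$ for the parts of a matrix $Y$ that commute and anticommute with $\sigma$. For small $\varepsilon>0$, make the following choices.

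- **Uncontrolled case.** Let $A=H+\varepsilon S$, where $H=\sigma\big(I-\varepsilon^2(S^\top S)_e\big)^{1/2}$. Let $\mathcal E$ be the space of traceless symmetric matrices that commute with $\sigma$.
- **Two actions.** Let $A=\big(\varepsilon B,\ (I-\varepsilon^2\Lambda(B))^{1/2}\big)$. Let $\mathcal E$ be the space of all traceless symmetric matrices.

In both cases $\dim\mathcal E=m-1$ and $\Lambda=I+\Lambda_0$, with $\Lambda_0=\varepsilon^2(S^\top S)_o$ or $\Lambda_0=0$, respectively. Hence $\operatorname{tr}\Lambda_0=0$, and $\operatorname{tr}(E\Lambda)=0$ for $E\in\mathcal E$. As $\varepsilon\to0$, $\beta(E)\to\|E\|^2$ on $\mathcal E$. Thus $\beta$ is positive definite on $\mathcal E$ for small $\varepsilon$.

Let $K_0$ act on a Hilbert space $\mathcal H_0$, with $\Lambda(K_0)\preceq\rho I$. On $(\mathbb R^b\otimes\mathbb R^n)\oplus\mathcal H_0$, put

$$\mathbf A=(A\otimes I)\oplus K_0,\qquad\boldsymbol\Lambda=\Lambda(\mathbf A),\qquad \Pi=(I\otimes\pi)\oplus0,$$

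where $\pi$ is any orthogonal projection on $\mathbb R^n$. Note that $\Pi$ commutes with $\mathbf A$. For symmetric finite-rank $X$, let $\bar X$ be its Frobenius projection onto the space $\{(I\otimes y)\oplus0\}$, and define

$$\mathcal D_\Pi(X)=\tfrac12\|[X,\mathbf A]\|^2+\operatorname{tr}\big(X^2(I-2\Pi)(I-\boldsymbol\Lambda)\big).$$

**Lemma 2 (Rigidity).** *For each sufficiently small $\varepsilon$, there is $c_2>0$, independent of $n$, $\pi$ and $K_0$, such that:*

1. *Every finite-rank orthogonal projection $P$ and every $\pi$ satisfy $\operatorname{tr}P-\|P\mathbf AP\|^2=\mathcal D_\Pi(P-\Pi)$.*
2. *If $\|X\|\le2\|X-\bar X\|$, then $\mathcal D_\Pi(X)\ge c_2\|X\|^2$.*
3. *For every $P$, some $\pi$ makes $X=P-\Pi$ satisfy the hypothesis of part 2.*

*In particular, $\mathcal D_\Pi(P-\Pi)\ge0$ for every $P$ and every $\pi$.*

*Proof.* **Part 1.** Expanding the commutator gives

$$\operatorname{tr}P-\|P\mathbf AP\|^2=\tfrac12\|[P,\mathbf A]\|^2+\operatorname{tr}\big(P(I-\boldsymbol\Lambda)\big).$$

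We may replace $P$ by $\Delta=P-\Pi$ on the right, since $[\Pi,\mathbf A]=0$ and $\operatorname{tr}\Lambda_0=0$. The claim follows from the identity for two projections

$$\Pi\Delta\Pi+\Pi^\perp\Delta\Pi^\perp=\Delta^2(I-2\Pi). \tag{15}$$

**Part 2.** First suppose that $X$ is supported on $\mathbb R^b\otimes\mathbb R^n$, and consider the uncontrolled case. We suppress the factor $\otimes I$.

A $b\times b$ matrix that commutes with $\sigma$ has the last coordinate vector as an eigenvector. That vector is cyclic for $S$, so only scalars commute with both $\sigma$ and $S$. Applying equivalence of norms to each $b\times b$ block gives

$$\|X_o\|^2+\|[X,S]\|^2\ge2c_1\|X-\bar X\|^2,$$

where $c_1>0$ depends only on $b$.

For small $\varepsilon$, the positive and negative eigenvalues of $H$ are at least $\sqrt2$ apart. Also, $[X,H]$ is skew and $[X,S]$ is symmetric. Hence

$$\tfrac12\|[X,A]\|^2\ge\|X_o\|^2+\tfrac{\varepsilon^2}2\|[X,S]\|^2\ge\tfrac12\|X_o\|^2+c_1\varepsilon^2\|X-\bar X\|^2 .$$

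Since $\Lambda_0$ anticommutes with $\sigma$, the trace term in $\mathcal D_\Pi$ has absolute value at most

$$2\|\Lambda_0\|_{\rm op}\|X_o\|\|X\|\le\tfrac12\|X_o\|^2+O(\varepsilon^4)\|X\|^2 .$$

For small $\varepsilon$, it follows that

$$\mathcal D_\Pi(X)\ge c_1\varepsilon^2\big(\|X-\bar X\|^2-\tfrac18\|X\|^2\big). \tag{16}$$

With two actions, the trace term vanishes. Inequality (16) then follows because $\|[X,B]\|=\|[X,B^\top]\|$ and only scalars commute with both $B$ and $B^\top$.

For general $X$, let $X'$ be the sum of its blocks that involve $\mathcal H_0$. These blocks contribute nonnegatively to the commutator term. Once $\|\Lambda_0\|_{\rm op}\le(1-\rho)/2$, they contribute at least $\frac{1-\rho}4\|X'\|^2$ to the trace term. So (16) still holds when $c_1\varepsilon^2\le(1-\rho)/4$. Part 2 follows with $c_2=c_1\varepsilon^2/8$.

**Part 3.** Let $\Pi$ be the spectral projection of $\bar P$ for eigenvalues above $1/2$. It has the required form and is a nearest orthogonal projection to $\bar P$. Thus $\|P-\Pi\|\le2\|P-\bar P\|=2\|X-\bar X\|$. □

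For a finite-rank operator $Y$, put

$$\ell(Y)=\operatorname{tr}(Y^\top Y\boldsymbol\Lambda)-\langle\mathbf A,Y^\top\mathbf AY\rangle .$$

Use the same formula, with $A$ and $\Lambda$, for $b\times b$ matrices. Then $\ell(Y\otimes y,Y'\otimes y')=\ell(Y,Y')\langle y,y'\rangle$. The four blocks relative to $\Pi$ are mutually $\ell$-orthogonal. Likewise, block-diagonal and off-diagonal symmetric operators are $\mathcal D_\Pi$-orthogonal. Expanding the commutator gives

$$\mathcal D_\Pi(Y+Y^\top)=2\ell(Y)\qquad\text{if }Y=\Pi^\perp Y\Pi. \tag{17}$$

Place a traceless $b\times b$ matrix in the off-diagonal block for $n=2$ and $\pi=\operatorname{diag}(1,0)$. Part 2 of Lemma 2 and (17) show that $\ell$ is positive definite on traceless $b\times b$ matrices. Directly from the definition, $\ell(I,\cdot)=0$.

### A.4 Proof of the even-superposition theorem

**The perturbation.** For $E\in\mathcal E$, let $T(E)=EA+AE$. Then $\langle T(E),A\rangle=2\operatorname{tr}(E\Lambda)=0$. There is therefore a unique traceless matrix $F(E)$, linear in $E$, with

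$$\langle T(E),YA+AY^\top\rangle=2\ell(F(E),Y)\qquad\text{for all }Y\in\mathbb R^{b\times b}. \tag{18}$$

Set $\kappa(E)=2\ell(F(E))-\|T(E)\|^2$. We have $\ell(F(E)-E)\ge0$, together with $2\ell(F(E),E)=\|T(E)\|^2$ and $2\ell(E)=\|EA-AE\|^2$. Hence

$$\kappa(E)\ge\|EA+AE\|^2-\|EA-AE\|^2=4\beta(E).$$

So $\kappa$ is an inner product on the $(m-1)$-dimensional space $\mathcal E$. Choose a regular simplex $E_1,\dots,E_m$ with

$$\kappa(E_i,E_j)=\mathbf 1_{i=j}-1/m. \tag{19}$$

Write $T_i=T(E_i)$, $F_i=F(E_i)$ and $U_i=-b^{-1}\ell(F_i)A$. Define

$$K_i=A+\eta T_i+\eta^2U_i .$$

Type $i$ is the autoregression (2) with $M=\rho K_i^\top$, taken separately for each action.

**Nonlinear encoders.** We use the following fact (Janson, 1997, Chapter 4). Let $x$ and $x'$ be jointly Gaussian standard vectors with cross-covariance $C$. The map $h\mapsto\mathbb E[h(x')\mid x]$ sends the degree-$k$ Hermite space of $x'$ into that of $x$, with norm at most $\|C\|_{\rm op}^k$. These spaces are mutually orthogonal and span $L^2$.

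Put $n=mN$, and let $q_i$ be the coordinate projection of $\mathbb R^n$ onto the factors of type $i$. Write $\mathbf T=(\sum_iT_i\otimes q_i)\oplus0$, and define $\mathbf U$ and $\mathbf F$ in the same way. After division by $\rho$, or by $\rho/\sqrt2$ with two actions, the Koopman operator is

$$K=\mathbf A+\eta\mathbf T+\eta^2\mathbf U .$$

Here $\mathbb R^b\otimes\mathbb R^n$ represents the linear functions, and $\mathcal H_0$ contains all higher Hermite degrees. The quoted fact gives

$$\sum_a\|K_0^a\|_{\rm op}^2\le\rho^2\sum_a\max_i\|K_i^a\|_{\rm op}^4 .$$

The right side tends to $\rho^2<\rho$ as first $\eta$ and then $\varepsilon$ tend to zero. For small parameters, the types are therefore valid and Lemma 2 applies.

Fix such an $\varepsilon$. All implied constants below are independent of $N$, $\eta$, $\pi$ and $P$.

**Expansion of the reward.** Let $P$ have rank $bN$, and put $\Psi(P)=\|PKP\|^2-bN$. For any $\pi$, write

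$$\Delta=P-\Pi,\qquad Y=\Pi^\perp\mathbf F\Pi,\qquad \Xi=Y+Y^\top,\qquad \Omega=Y-Y^\top,\qquad g_i=\pi q_i\pi .$$

Then $[\Omega,\Pi]=\Xi$. The operators $\mathbf T,\mathbf U,\Xi,\Omega$ have operator norm $O(1)$ and Frobenius norm $O(\sqrt N)$.

We have $\langle\Pi\mathbf A,\mathbf T\rangle=0$, and (15) gives $\Delta\Pi=\Pi^\perp\Delta\Pi-\Delta^2\Pi$. Equations (18) and (17) then yield

$$\langle P\mathbf AP,\mathbf T\rangle=2\ell(Y,\Pi^\perp\Delta\Pi)+O(\|\Delta\|^2)=\mathcal D_\Pi(\Xi,\Delta)+O(\|\Delta\|^2).$$

Replacing $P$ by $\Pi$ in the terms of order $\eta^2$ costs $O(\eta^2\sqrt N\|\Delta\|)$, which is $O(\eta\|\Delta\|^2+\eta^3N)$. By part 1 of Lemma 2,

$$\Psi(P)=-\mathcal D_\Pi(\Delta-\eta\Xi)+\eta^2\Big(2\ell(Y)+\|\Pi\mathbf T\Pi\|^2+2\langle\Pi\mathbf A,\mathbf U\rangle\Big)+O(\eta\|\Delta\|^2+\eta^3N).$$

Block orthogonality gives $\ell(Y)=\ell(\mathbf F\Pi)-\ell(\Pi\mathbf F\Pi)$. Since $\|A\|^2=b$, the choice of $U_i$ gives

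$$\ell(\mathbf F\Pi)=\sum_i\ell(F_i)\operatorname{tr}(\pi q_i)=-\langle\Pi\mathbf A,\mathbf U\rangle .$$

The bracket multiplying $\eta^2$ therefore equals

$$\|\Pi\mathbf T\Pi\|^2-2\ell(\Pi\mathbf F\Pi)=-\sum_{i,j}\kappa(E_i,E_j)\langle g_i,g_j\rangle .$$

Using (19) and $\sum_ig_i=\pi$, we conclude that

$$\Psi(P)=-\mathcal D_\Pi(\Delta-\eta\Xi)-\eta^2\sum_i\Big\|g_i-\frac\pi m\Big\|^2+O(\eta\|\Delta\|^2+\eta^3N). \tag{20}$$

**An equally weighted competitor.** Take $\pi=m^{-1}\mathbf 1\mathbf 1^\top\otimes I_N$, so that $g_i=\pi/m$. Let $P=e^{\eta\Omega}\Pi e^{-\eta\Omega}$, a first-order rotation of the kind used by Schrieffer & Wolff (1966). Then $\|\Delta-\eta\Xi\|=O(\eta^2\sqrt N)$, and (20) gives $\sup\Psi\ge-O(\eta^3N)$.

**Every near-optimum is equally weighted.** Set $c=\rho^2\eta^3/(2b)$. If $L(f)\le L^*+cd$, then $P=VV^\top$ satisfies

$$\Psi(P)\ge\sup\Psi-\eta^3N\ge-O(\eta^3N).$$

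Choose $\pi$ by part 3 of Lemma 2. Equation (20) implies

$$c_2\|\Delta\|^2\le O\big(\eta\sqrt N\|\Delta\|+\eta^2N+\eta\|\Delta\|^2\big),$$

so $\|\Delta\|=O(\eta\sqrt N)$ for small $\eta$.

The projection $P'=e^{-\eta\Omega}Pe^{\eta\Omega}$ then satisfies $P'-\Pi=\Delta-\eta\Xi+O(\eta^2\sqrt N)$ in Frobenius norm. Lemma 2 gives $\mathcal D_\Pi(P'-\Pi)\ge0$. Since $\mathcal D_\Pi$ is a uniformly bounded form, $\mathcal D_\Pi(\Delta-\eta\Xi)\ge-O(\eta^3N)$. Returning to (20), we obtain

$$\sum_i\|g_i-\pi/m\|^2=O(\eta N).$$

Let $k=\operatorname{tr}\pi$. By (15), $b|N-k|=|\operatorname{tr}\Delta|\le\|\Delta\|^2$. Also,

$$\sum_j\pi_{jj}^2\le\sum_i\|q_i\pi q_i\|^2=\sum_i\|g_i\|^2=\frac km+O(\eta N).$$

It follows that $\sum_j(\pi_{jj}-1/m)^2\le(N-k)/m+O(\eta N)=O(\eta N)$.

Finally, $\Sigma_j$ is the $j$th diagonal $b\times b$ block of $P$, so $\sum_j\|\Sigma_j-\pi_{jj}I\|^2\le\|\Delta\|^2$. The left side of (3) is thus $O(\eta)$. A sufficiently small $\eta$ proves (3) for all $N$ at once.

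**Attainment and linearity for $N=1$.** Given an encoder, compress $K_0$ to the range of its nonlinear part. All the estimates above apply to this finite-dimensional problem. Let $V$ be a maximizer for it, with nonlinear part $V_0$, and put $C=V^\top KV$.

Since $\|P-\Pi\|=O(\eta)$, we have

$$\Lambda(C)\succeq\big(1-\|\Lambda_0\|_{\rm op}-O(\eta)\big)I\succ\rho I .$$

The stationarity equation (6) holds at every maximizer, here with $C$ in place of $A$. Pairing it with $V_0$ gives

$$\begin{aligned}\operatorname{tr}(V_0^\top V_0\Lambda(C))&=\tfrac12\langle V_0C,K_0V_0\rangle+\tfrac12\langle V_0C^\top,K_0^\top V_0\rangle\\&\le\tfrac12\operatorname{tr}(V_0^\top V_0\Lambda(C))+\tfrac\rho2\|V_0\|^2 .\end{aligned}$$

Hence $V_0=0$. Every nonlinear encoder is therefore strictly beaten by a linear one, and the linear optimum exists by compactness. This completes the proof of Theorem 2. □

**Proof of Corollary 3.** A minimizer is linear, so $x^j$ and $f(x)$ are jointly Gaussian standard vectors. Their cross-covariance has squared operator norm $\|\Sigma_j\|_{\rm op}\le\min(1,1/m+\theta)$. The Gaussian fact above gives $\operatorname{Var}\mathbb E[Y\mid f]\le(1/m+\theta)\operatorname{Var}Y$. Conditional expectation is the best readout, which proves the claim. □

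### A.5 Proof of the component-budget bound

We use Maurey's sampling argument (Pisier, 1981). Return to the notation of A.1, where $Q=Q(K)\ge\mathcal R(f)$ and $\sum_iw_i=Q$.

Sample $k$ active components independently with probabilities $w_i/Q$. If component $i$ is drawn $n_i$ times, set

$$X_i=\Big(\frac{n_iQ}{kw_i}\Big)^{1/2}V_i .$$

Then $X$ uses at most $k$ components, and (7) gives $\langle K,XAX^\top\rangle=Q$.

Next, $\beta(G_i)\le\operatorname{tr}(G_i^2\Lambda)\le w_i\operatorname{tr}G_i$. The matrix $X^\top X$ is an average of $k$ independent matrices of mean $I$, so

$$\mathbb E\,\beta(X^\top X)=\Big(1-\frac1k\Big)Q+\frac1k\sum_i\frac Q{w_i}\beta(G_i)\le\frac{k+d-1}k\,Q .$$

Fix an outcome that satisfies this bound, and put $t=k/(k+d-1)$. Then

$$\varphi(X,tA)=2tQ-t^2\beta(X^\top X)\ge tQ .$$

By (4), the range of $X$ has reward at least $tQ$. Since $k\ge d$, this range can be enlarged to dimension $d$ using at most $k$ components. □
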